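# The Price of Separate Point Selection for PINNs: Sharp Rates and Kakeya Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) are trained on *experimental points*, where the solution is measured, and *collocation points*, where the equation is enforced. Lau et al. (2024) gave empirical evidence that the two should be selected jointly. We prove that joint selection is necessary for transport equations, and we compute its gain. Consider $C^s$ solutions in $d$ space-time dimensions. To learn an advection velocity down to the noise level $\eta$, joint selection needs $\Theta(\eta^{-1/(s-1)})$ collocation points in every dimension. If these points are chosen without seeing the measurements, the worst-case exponent grows linearly with $d$, however many experiments are made. For $d=2,3$ the extra factor is exactly $\eta^{-(d-1)/s+o(1)}$. In any dimension this formula follows from a Kakeya estimate, and its validity for all $s$ implies the Kakeya conjecture for Minkowski dimension. For the inviscid Burgers equation we determine the minimax error of joint selection in terms of both budgets. Separate selection is again polynomially worse, and for $s\ge d$ it cannot improve on the exponent of a uniform grid.

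## 1 Introduction

In many scientific learning problems, measurements are scarce but the target satisfies a partial differential equation (PDE). PINNs exploit this by penalizing violations of the PDE and of its initial condition (IC) at finitely many points (Raissi et al., 2019). The user must decide where to measure (Exp points) and where to enforce the constraints (collocation, or CL, points).

Most methods address only one of these decisions. Lau et al. (2024) proposed PINNACLE, which makes them together, on the thesis that separate selection wastes the *cross information* between point types. Their generalization bound, like the later bounds of Leroux et al. (2026), is an upper bound for one method. It leaves open whether a well-designed collocation set, chosen in advance, could do equally well.

We rule this out for a basic inverse problem and a basic nonlinear equation. To our knowledge, these are the first lower bounds that separate the two kinds of selection. The main results are as follows.

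- For inverse advection, we find the cost of joint selection and prove a curse of dimensionality for separate selection. The gap is determined exactly for $d=2,3$, and is tied in both directions to the Kakeya problem (Sec. 4.1).
- When experiments are scarce, the curse persists for randomized separate rules (Sec. 4.1).
- For the Burgers equation, we find the minimax error of joint selection with $n$ Exp points and $m\ge n$ CL points. For $s\ge d$ we also find the exact exponent of separate selection (Sec. 4.2).
- We give explicit rules attaining the upper bounds. The Burgers rule comes with an error bound for any smooth network trained on its points (Sec. 5).

## 2 Background

**Physics-informed neural networks.** Fix integers $d,s\ge2$, put $k=d-1$, and let $\mathcal X=[0,1]\times\mathbb T^k$ with coordinates $z=(t,x)$. We consider the advection and inviscid Burgers equations
$$\mathcal N_\beta[u]\triangleq\partial_tu+\beta\cdot\nabla_xu=f,\qquad \mathcal N[u]\triangleq\partial_tu+(u\cdot\nabla_x)u=f .$$
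In the first $u$ is scalar, and in the second it takes values in $\mathbb R^k$. The PINN loss depends on the problem only through the values of $u$ at the Exp and IC points and of $f$ at the PDE points.

For a known linear PDE, exact data and a symmetric convex solution class, adaptive selection lowers the worst-case error by at most a factor of two (Traub et al., 1988). This is why we study unknown parameters and nonlinearity.

**Kakeya estimates.** A Kakeya set is a compact subset of $\mathbb R^d$ containing a unit segment in every direction. Write $e_\beta=(1,\beta)$ and define the tube
$$T_\beta(\Lambda,r)=\{\tau e_\beta+(0,y):|\tau|\le\Lambda,\ |y|\le r\}.$$
Let $\mathrm K(D)$ denote the following statement.

> For every $\delta>0$ there is $c_\delta>0$ such that the following holds for $0<r\le1$. If $E\subset\mathbb R^d$ fills at least half of some translate of $T_\beta(1,r)$ for each $\beta$ in a subset of $[0,1]^k$ of measure at least $1/10$, then $|E|\ge c_\delta r^{d-D+\delta}$.

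One may assume that the tubes lie in a bounded region, by replacing $E$ with $(E+\mathbb Z^d)\cap[-2,3]^d$. The statement $\mathrm K(d)$ holds for $d=2$ (Córdoba, 1977) and $d=3$ (Wang & Zahl, 2025, Thm. 1.2). The statement $\mathrm K((d+2)/2)$ holds for all $d$ (Wolff, 1995).

## 3 Point Selection Problem Setup

A *rule* selects training points one at a time and then returns an estimate. An Exp point reveals $u(z)$, an IC point reveals $u(0,x)$, and a PDE point reveals $f(z)$. Every point examined counts toward the budget, and computation is free. Rules are deterministic unless stated otherwise.

A **joint** rule may use all previous answers to select each point. A **separate** rule selects its PDE points using only the answers at earlier PDE points. Its other points and its estimate may depend on everything.

Thus a grid, Hammersley or Sobol collocation set, combined with any experimental design method, is a separate rule. Sampling from the residual of a network that was trained on the measurements is a joint rule.

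**Inverse problem.** Fix a known $g\in C^\infty(\mathbb T^k)$ whose gradients span $\mathbb R^k$. Put $u_\beta(t,x)=g(x-\beta t)$ and fix $M\ge1+\sup_{\beta\in[0,1]^k}\|u_\beta\|_{C^s}$. An instance is a pair $(\beta,u)$ with
$$\beta\in[0,1]^k,\qquad u(0,\cdot)=g,\qquad \|u\|_{C^s}\le M,$$
and $f=\mathcal N_\beta[u]$. Exp answers carry arbitrary errors of size at most $\eta$.

No rule can estimate $\beta$ to within $o(\eta)$, because $\|u_\beta-u_{\beta'}\|_\infty\lesssim|\beta-\beta'|$. For a fixed constant $A$, let $m_{\rm joint}(\eta)$ and $m_{\rm sep}(\eta)$ be the least numbers of PDE points with which a rule of each kind guarantees $|\hat\beta-\beta|\le A\eta$. Any finite number of Exp points is allowed.

**Solution recovery.** An instance is any $u:\mathcal X\to\mathbb R^k$ with $\|u\|_{C^s}\le2$, and $f=\mathcal N[u]$. Answers are exact. As in Lau et al. (2024), there is a budget of $n$ Exp points and a shared budget of $m$ PDE and IC points. Let $E_{\rm joint}(n,m)$ and $E_{\rm sep}(n,m)$ be the minimax errors in $L^q(\mathcal X)$, for any fixed $q\in[1,\infty]$. The forward problem is the case $n=0$.

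## 4 The Value of Cross Information

### 4.1 Inverse Problems and Kakeya Sets

**Theorem 1 (Inverse advection).** *There is $A_0$ such that the following hold for each fixed $A\ge A_0$ and all small $\eta$.*

*(a) $m_{\rm joint}(\eta)\asymp\eta^{-1/(s-1)}$.*

*(b) $m_{\rm sep}(\eta)\lesssim\eta^{-\frac1{s-1}-\frac{d-1}s}$. If $\mathrm K(D)$ holds, then for every $\delta>0$,*
$$m_{\rm sep}(\eta)\ge c_\delta\,\eta^{-\frac1{s-1}-\frac{D-1}s+\delta}.$$

*(c) If some Kakeya set in $\mathbb R^d$ has lower Minkowski dimension $D_0$, then*
$$\liminf_{\eta\to0}\frac{\log m_{\rm sep}(\eta)}{\log(1/\eta)}\le\frac{D_0}{s-1}.$$

*All the upper bounds use $O(\log(1/\eta))$ Exp points.*

By Wolff's estimate, separate selection costs an extra factor of at least $\eta^{-d/(2s)+o(1)}$ in every dimension. For $d=2,3$, and whenever $\mathrm K(d)$ holds,
$$\frac{m_{\rm sep}(\eta)}{m_{\rm joint}(\eta)}=\eta^{-(d-1)/s+o(1)}.\tag{1}$$
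For example, with two space dimensions and $s=2$, the two costs are $\eta^{-1}$ and $\eta^{-2+o(1)}$.

The use of a Kakeya estimate cannot be avoided. If (1) holds, then (c) gives $D_0\ge1+(d-1)(s-1)/s$. So if (1) holds for all $s$, every Kakeya set in $\mathbb R^d$ has Minkowski dimension $d$.

Randomization does not remove the gap when experiments are scarce.

**Proposition 1 (Randomized rules).** *Assume $\mathrm K(D)$, and let the Exp errors be independent and uniform on $[-\eta,\eta]$. Suppose a randomized separate rule uses at most $n\ge1$ Exp points and $m\ge1$ PDE points, and achieves $|\hat\beta-\beta|\le A\eta$ with probability at least $2/3$ on every instance. Then, for small $\delta>0$ and small $\eta$,*
$$m\ge c_\delta\big(n^{-2}\eta^{-1/(s+d)}\big)^{D-\delta}.$$

For $n=\eta^{-o(1)}$ and $s\ge5$, Wolff's estimate makes this polynomially larger than $m_{\rm joint}$ in every dimension.

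### 4.2 Solution Recovery for the Burgers Equation

For $\gamma>0$ define
$$\Psi_\gamma(n,m)=\min\Big\{m^{-\frac s{d+\gamma}},\ (n^\gamma m)^{-\frac s{d(1+\gamma)}}\Big\},$$
omitting the second term if $n=0$.

**Theorem 2 (Burgers equation).** *Let $0\le n\le m$, $m\ge1$ and $\kappa=\min(d,s)$. Then*
$$E_{\rm joint}(n,m)\asymp\Psi_{1/(s-1)}(n,m),$$
*and for every $\delta>0$,*
$$c_\delta\, m^{-\delta}\,\Psi_{\kappa/(s-1)}(n,m)\le E_{\rm sep}(n,m)\le C\,\Psi_{d/(s-1)}(n,m).$$
*The last bound is attained by a uniform grid of PDE points.*

Since $\kappa\ge2$, the gap is polynomial whenever $n\le m^{1-\epsilon}$ for a fixed $\epsilon>0$. For the forward problem with $d=s=2$, the two errors are $m^{-2/3}$ and $m^{-1/2+o(1)}$.

Once experiments are numerous enough to matter, the joint error is $(nm^{s-1})^{-1/d}$. At the level of rates, doubling the CL budget is then worth a factor $2^{s-1}$ in experiments.

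### 4.3 Intuition

A measurement can be carried along a characteristic only if $f$ is known accurately along it. A joint rule locates the characteristic first and then samples it. A separate rule must be ready for every velocity, so its PDE points must surround a segment in every direction.

The lower bounds make this precise by *sweeping*. Suppose no segment in some direction stays mostly near the PDE points. Then the residual of a wrong solution can be pushed along that direction into the gaps, where the loss does not see it. Theorem 1 uses one sweep, and the separate bound of Theorem 2 sweeps through many scales.

In both theorems the hard instance has $f\equiv0$. So even for a homogeneous equation, too few points leave a smooth wrong solution that fits all the training data.

## 5 Proposed Method

### 5.1 Velocity Identification

Choose $x_1,\dots,x_k$ such that the matrix $G$ with rows $\nabla g(x_i)$ is invertible. Let $U_i=[0,\ell]\times(x_i+[-\ell/2,\ell/2]^k)$ for a small constant $\ell$, and put $L=\ell/(3\sqrt d)$.

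**Algorithm 1.** Start from $b=0$. For $j=0,\dots,\lceil\log_2(1/\eta)\rceil$:

1. For each $i$, take a segment $z_i+[0,L]e_b\subset U_i$ and place Exp points at its ends.
2. Use the PDE points to compute an estimate $\tilde\Delta_i$ of
$$\Delta_i=\frac1L\Big(u(z_i+Le_b)-u(z_i)-\int_0^Lf(z_i+\tau e_b)\,d\tau\Big).$$
3. Replace $b$ by $b-G^{-1}\tilde\Delta$, clipped to $[0,1]^k$.

The joint rule takes $z_i=(0,x_i)$ and places PDE points on the current segments with spacing of order $2^{-j/(s-1)}$. Two separate variants are given in Appendix C.1.

### 5.2 Solution Recovery

Given $\gamma$, put $R=\Psi_\gamma(n,m)^{-1/s}$ and $\rho=\min(R,R^d/n)$, with $\rho=R$ if $n=0$. The definition of $\Psi_\gamma$ gives
$$1\le\rho\le R,\qquad n\le R^d/\rho,\qquad m=R^d\rho^\gamma.\tag{2}$$

Let $1/r$, $1/L$ and $1/h$ be $R$, $R/\rho$ and $R\rho^{1/(s-1)}$, rounded up to integers. Then $Lh^{s-1}\asymp r^s\asymp\Psi_\gamma$. Divide $\mathcal X$ into closed cubes of side $h$, each with $s^d$ equispaced nodes including its vertices. Let $f_h$ be the piecewise tensor polynomial interpolant of $f$ at these nodes. It is Lipschitz continuous.

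**Algorithm 2.** For each $t_0\in\{0,L,\dots,1-L\}$ and each $x_0$ in the spatial grid of spacing $r$:

1. Query $u(t_0,x_0)$, as an IC point if $t_0=0$ and as an Exp point otherwise.
2. Solve $\ddot X=f_h(t,X)$ on $[t_0,t_0+L]$ with $X(t_0)=x_0$ and $\dot X(t_0)=u(t_0,x_0)$. Whenever $(t,X(t))$ touches a new cube, select its nodes as PDE points.

The separate variant selects the nodes of all cubes in advance.

**Proposition 2 (Generalization bound).** *For the points of Algorithm 2, every function $\hat u$ with $\|\hat u\|_{C^s}\le M$ satisfies*
$$\|\hat u-u\|_\infty\le C_M\Big(r^s+\max_{\rm Exp,\,IC}|\hat u-u|+L\max_{\rm PDE}|\mathcal N[\hat u]-f|\Big).$$

This applies to networks of any width, however they were trained.

## 6 Conclusion

For inverse advection and the inviscid Burgers equation, optimal collocation points must depend on the observed values of the solution. No design fixed in advance can make up for this.

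The results concern smooth periodic solutions. We do not show that PINNACLE's own criterion attains the optimal rates, or that gradient descent reaches a small loss. The exponent in Proposition 1, and the separate exponent in Theorem 2 when $s<d$, are not claimed to be sharp.

## 7 Reproducibility Statement

All proofs are in Appendices C–F. Apart from standard facts of analysis, they use only the Kakeya estimates stated in Sec. 2. Theorem 2 does not use those estimates.

## A Notations

For vectors, $|\cdot|$ is the maximum norm, and for sets it is Lebesgue measure. The $C^s$ norm is the largest supremum norm of a partial derivative of order at most $s$. Constants depend on $d$ and $s$. In the inverse problem they may also depend on $g$ and $M$, and in its lower bounds on $A$.

| Symbol | Meaning |
|---|---|
| $\mathcal C$ | The cylinder $\mathbb R\times\mathbb T^k\supset\mathcal X$ |
| $\mathbf e_1$ | The first coordinate vector of $\mathbb R^k$ |
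| $Y^{h,r}$ | The thickened set $Y+(-h,h)\times(-r,r)^k$ |
| $Y^r$ | $Y^{r,r}$ |
| $S_\beta f(t,x)$ | $\int_0^tf(t',x-\beta(t-t'))\,dt'$ |

The function $S_\beta f$ solves $\mathcal N_\beta v=f$ with $v(0,\cdot)=0$, and $S_\beta$ is bounded on $C^s(\mathcal X)$.

## B Related Works

Adaptive collocation is surveyed by Wu et al. (2023), and experimental design for PINNs is studied by Hemachandra et al. (2025). Bonito et al. (2024) determine optimal recovery rates for elliptic forward problems. Brogat-Motte et al. (2026) and Doumèche (2026) give rates for physics-informed regression with random designs. Leroux et al. (2026) bound the error in terms of both budgets for a known linear operator. Their greedy rule selects all PDE points first, so it is separate in our sense.

The closest adaptivity gap we know is for ordinary differential equations, where adaptive sampling of the right-hand side is polynomially better than nonadaptive sampling (see Kacewicz, 2018). There the initial point of the trajectory is prescribed. Here the experiments may choose any characteristic after the PDE points are fixed, and this freedom brings in Kakeya sets.

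Sampling along characteristics is classical, and appears for PINNs in Mojgani et al. (2023). Lower bounds by indistinguishable instances are standard (Traub et al., 1988). The multiplier estimate in Lemma 5 is the usual $L^2$ velocity averaging computation (Golse et al., 1988).

The statement $\mathrm K(d)$ follows from the Kakeya maximal conjecture, and hence from the local smoothing conjecture. Kulkarni (2026) reports that a recent OpenAI manuscript settles the Kakeya conjecture in all dimensions by this route. We have not checked that manuscript and do not use it. If it is correct, (1) holds for every $d$.

## C Proofs of the Upper Bounds

### C.1 Upper Bounds in Theorem 1

Along a segment of velocity $b$, the derivative of $u$ is $f+(b-\beta)\cdot\nabla_xu$. Hence $\Delta=G'(b-\beta)$, where row $i$ of $G'$ is the mean of $\nabla_xu$ over segment $i$. Since $s\ge2$, we can fix $\ell$ so that $\|I-G^{-1}G'\|_{\infty\to\infty}\le1/8$ for all instances. If the integrals of $f$ are computed with error at most $e$, the next iterate satisfies
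$$|b^+-\beta|\le\tfrac18|b-\beta|+C(\eta+e).\tag{3}$$

Also $\|f\|_{C^{s-1}}\le C$. So piecewise polynomial interpolation with spacing $h$, on a segment or in a cube, recovers $f$ to within $Ch^{s-1}$.

**Part (a).** At step $j$ we have $e\le C2^{-j}$, so (3) gives final error $O(\eta)$. The number of PDE points is $O(\sum_j2^{j/(s-1)})=O(\eta^{-1/(s-1)})$.

**Part (b).** Put $r=\eta^{1/s}$ and $h=\eta^{1/(s-1)}$. Sample $f$ with spacing of order $h$ on all segments
$$\{(t,x_i+b_0t+r\omega):0\le t\le L\},\qquad i\le k,\quad b_0\in r\mathbb Z^k\cap[0,1]^k,\quad\omega\in\{0,\dots,s-1\}^k.$$
This fixed set has $O(r^{-k}h^{-1})$ points, as required.

Run Algorithm 1 with $z_i=(0,x_i)$. Given $b$, choose $b_0$ such that $\theta=(b-b_0)/r$ satisfies $|\theta|\le1$. Let $U(t,y)$ and $F(t,y)$ be the values of $u$ and $f$ at $(t,x_i+b_0t+ry)$. We need $\int_0^LF(t,\theta t)\,dt$. Let $\mathcal I$ denote tensor interpolation in $y$ at the nodes $\omega$. The samples give $\int_0^L(\mathcal IF)(t,\theta t)\,dt$ to within $C\eta$.

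To bound the remaining error, put $V=(1-\mathcal I)U$. The PDE gives
$$(1-\mathcal I)F=\partial_tV+r^{-1}(\beta-b_0)\cdot(1-\mathcal I)\nabla_yU .$$
The $y$-derivatives of $U$ of order $s$ are $O(r^s)$. By Taylor's theorem, $V$, $\nabla_yV$ and $(1-\mathcal I)\nabla_yU$ are all $O(r^s)$ for $|y|\le s$. Moreover,
$$\int_0^L(\partial_tV)(t,\theta t)\,dt=\big[V(t,\theta t)\big]_0^L-\int_0^L\theta\cdot\nabla_yV(t,\theta t)\,dt=O(r^s).$$
Hence $e\le C(\eta+r^{s-1}|b-\beta|)$. For small $\eta$, (3) gives $|b^+-\beta|\le\frac14|b-\beta|+C\eta$, so the final error is $O(\eta)$.

**Part (c).** Let $K$ be the Kakeya set. Replacing it by $(K+\mathbb Z^d)\cap[-1,2]^d$ preserves the Kakeya property and does not increase the lower Minkowski dimension. Place a copy scaled by $\ell/3$ in each $U_i$. Each copy contains a segment $z_i+[0,L]e_b$ for every $b$.

Take a grid of side $h\asymp\eta^{1/(s-1)}$, and select $s^d$ interpolation nodes in each cube meeting these copies. Then $e\le C\eta$ at every step. Along a sequence $\eta\to0$, the number of points is at most $h^{-D_0+o(1)}$. ∎

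### C.2 Proposition 2 and the Upper Bounds in Theorem 2

*Proof of Proposition 2.* Let $\varepsilon_0$ and $\varepsilon_1$ be the two maxima in the statement. On each visited cube, interpolation gives $|\mathcal N[\hat u]-f_h|\le C_M(h^{s-1}+\varepsilon_1)$. Along a computed trajectory, $\Delta(t)=\hat u(t,X(t))-\dot X(t)$ satisfies
$$\dot\Delta=\mathcal N[\hat u]-f_h-(\Delta\cdot\nabla_x)\hat u .$$
Gronwall's inequality and $Lh^{s-1}\asymp r^s$ give $|\Delta|\le C_M(r^s+\varepsilon_0+L\varepsilon_1)$.

The same argument for $u$ gives $|u(t,X)-\dot X|\le Cr^s$. So the trajectories stay within $Cr^s$ of the flow of $u$, which is uniformly bi-Lipschitz. At each time they therefore form a $Cr$-dense set $P\subset\mathbb T^k$.

Let $w=(\hat u-u)(t,\cdot)$. The two bounds above control $w$ on $P$. By the Landau–Kolmogorov inequality,
$$\|w\|_\infty\le\max_P|w|+Cr\|\nabla w\|_\infty\le\max_P|w|+Cr\|w\|_\infty^{1-1/s}\|w\|_{C^s}^{1/s}.$$
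Young's inequality gives $\|w\|_\infty\le2\max_P|w|+C_Mr^s$, which proves the claim. ∎

Returning any instance consistent with the answers now gives error $O(\Psi_\gamma)$. It remains to count points using (2).

If $\rho=R$, then $L=1$ and there are no Exp points. Otherwise there are $O(R^d/\rho)=O(n)$ of them. There are $O(R^k)=O(m)$ IC points.

Trajectories have bounded speed, so each touches $O(L/h)$ cubes. The joint rule thus uses $O(r^{-k}/h)=O(R^d\rho^{1/(s-1)})$ PDE points, while the full grid has $O(R^d\rho^{d/(s-1)})$. These are $O(m)$ for $\gamma=1/(s-1)$ and $\gamma=d/(s-1)$ respectively.

To meet the budgets exactly, run the algorithm with $\lfloor n/C\rfloor$ and $\lfloor m/C\rfloor$, and return $0$ if $m<C$. This changes $\Psi_\gamma$ by a bounded factor, since for bounded $n$ it is comparable to its first term. ∎

## D The Sweeping Lemma

Fix $\beta\in[0,1]^k$. For an open set $E\subset\mathcal C$, define the set of *blocked* points
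$$\mathsf B_\beta^\Lambda(E)=\big\{z:\ |\{\tau\in[0,\Lambda]:z+\tau e_\beta\in E\}|>\Lambda/2\big\}.$$
We say that a smooth function $\phi$ on $\mathcal C$ has *size $a$ at scales $(h,r)$* if
$$|\mathcal N_\beta^j\partial_x^\alpha\phi|\le a\,h^{-j}r^{-|\alpha|_1}\qquad\text{whenever } j+|\alpha|_1\le s .$$

**Lemma 1 (Sweeping).** *Let $0<h\le r\le1$, $\Lambda>0$ and $Y\subset\mathcal C$. Suppose $\phi$ has size $a$ at scales $(h,r)$ and vanishes on $\mathsf B_\beta^\Lambda(Y^{h,r})$. Then $\phi=\tilde\phi+\mathcal N_\beta v$ for smooth functions $\tilde\phi$ and $v$ such that:*

1. *$\tilde\phi$ vanishes on $Y$ and has size $Ca$ at scales $(h,r)$.*
2. *$\|v\|_\infty\le Ca\Lambda$ and $\|v\|_{C^s}\le Ca(\Lambda r^{-s}+h^{1-s})$.*
3. *Both are supported in $\operatorname{supp}\phi+[0,\Lambda]e_\beta$.*

*The constant $C$ depends only on $d$ and $s$.*

*Proof.* Mollify the indicator of the complement of $Y^{h/2,r/2}$ at scales $(h/4,r/4)$. This gives $0\le\chi\le1$ with $\chi=0$ on $Y$ and $\chi=1$ outside $Y^{h,r}$. Since $h\le r$, the function $\chi$ has size $C$. So does
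$$W(z)=\frac1\Lambda\int_0^\Lambda\chi(z+\tau e_\beta)\,d\tau .$$
We have $W\ge1/2$ wherever $\phi\ne0$, and hence on $\operatorname{supp}\phi$. Therefore $\psi=\phi/W$, extended by zero, is smooth and has size $Ca$. Define
$$\tilde\phi(z)=\frac{\chi(z)}\Lambda\int_0^\Lambda\psi(z-\sigma e_\beta)\,d\sigma,\qquad v(z)=\frac1\Lambda\iint_{\substack{\sigma,\tau\ge0\\ \sigma+\tau\le\Lambda}}\psi(z-\sigma e_\beta)\,\chi(z+\tau e_\beta)\,d\sigma\,d\tau .$$

Restrict to a line of velocity $\beta$, parametrized by $t$. Then $\Lambda v(t)$ is the integral of $\psi(t')\chi(t'')$ over $t'\le t\le t''\le t'+\Lambda$. Differentiating in $t$ gives $\mathcal N_\beta v=\psi W-\tilde\phi=\phi-\tilde\phi$.

Claims 1 and 3 follow from the formulas, which also show that $v$ has size $Ca\Lambda$. This bounds $v$ and its purely spatial derivatives. A derivative of $v$ of order at most $s$ that contains $\mathcal N_\beta$ is a derivative of $\phi-\tilde\phi$ of order at most $s-1$, so it is at most $Cah^{1-s}$. Since $\partial_t=\mathcal N_\beta-\beta\cdot\nabla_x$, claim 2 follows. ∎

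## E Proofs of the Lower Bounds for the Inverse Problem

We first show that a small point set leaves most velocities unblocked, and then that an unblocked velocity can imitate its neighbours. In both lemmas, $Y$ has at most $m$ points and $0<h\le r\le\Lambda/2\le1/2$.

**Lemma 2.** *Assume $\mathrm K(D)$. If $m<c_\delta(r/h)(\Lambda/r)^{D-\delta}$ for a small enough $c_\delta>0$, then $\mathsf B_\beta^\Lambda(Y^{2h,2r})=\emptyset$ for all $\beta\in[0,1]^k$ outside a set of measure at most $1/10$.*

*Proof.* If $\beta$ has a blocked point, then $Y^{2h,3r}$ fills half of a translate of $T_\beta(\Lambda/2,r)$. Lift this set to $\mathbb R\times[-2,3]^k$, where it has measure at most $Cmhr^k$. If such velocities have measure above $1/10$, we dilate by $2/\Lambda$ and apply $\mathrm K(D)$ to get
$$mhr^k\gtrsim_\delta\Lambda^d(r/\Lambda)^{d-D+\delta}=r^d(\Lambda/r)^{D-\delta}.$$
This contradicts the hypothesis. ∎

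**Lemma 3.** *Let $\beta,\beta'\in[0,1]^k$ satisfy $|\beta-\beta'|\le\varepsilon$ and $\mathsf B_{\beta'}^\Lambda(Y^{2h,2r})=\emptyset$. Then there is a smooth $v$ with*
$$v(0,\cdot)=0,\qquad\|v\|_\infty\le C_1\varepsilon\Lambda,\qquad\|v\|_{C^s}\le C_1\varepsilon(r^{-s}+h^{1-s}),$$
*such that $f_*=\mathcal N_{\beta'}[u_\beta+v]$ vanishes on $Y^{h,r}$ and has size $C_1\varepsilon$ at scales $(h,r)$. Here $C_1$ depends only on $d$, $s$ and $g$.*

*Proof.* The function $\phi=-\mathcal N_{\beta'}u_\beta=(\beta-\beta')\cdot\nabla_xu_\beta$ has size $C\varepsilon$. Apply Lemma 1 with velocity $\beta'$ and the set $Y^{h,r}$. This gives $\mathcal N_{\beta'}[u_\beta+v]=-\tilde\phi$. Now subtract $v(0,x-\beta't)$ from $v$. This function lies in the kernel of $\mathcal N_{\beta'}$ and obeys the same norm bounds as $v$. ∎

*Proof of the lower bounds in Theorem 1.* Set
$$\varepsilon=3A\eta,\quad\Lambda=\min\{1,(3AC_1)^{-1}\},\quad r=(2C_1\varepsilon)^{1/s},\quad h=(2C_1\varepsilon)^{1/(s-1)} .$$
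Let $Y$ be the set of PDE points that a rule selects on $(\beta,u_\beta)$ with error-free answers. Suppose Lemma 3 applies for some $\beta'$ with $|\beta-\beta'|=\varepsilon$. Then $\|v\|_\infty\le\eta$ and $\|v\|_{C^s}\le1$.

So $(\beta',u_\beta+v)$ is an instance. Its right-hand side vanishes on $Y$, and the values of $u_\beta$ are valid Exp answers for it. The rule returns the same estimate on both instances, and therefore errs by more than $A\eta$ on one of them. It remains to find $\beta$ and $\beta'$.

For a joint rule, take $\beta=0$ and $\beta'=\varepsilon\mathbf e_1$. Any line of velocity $\beta'$ spends time at most $4hm$ in $Y^{2h,2r}$. Nothing is blocked if $m\le\Lambda/(8h)$, which proves (a).

For a separate rule, $Y$ does not depend on $\beta$, since every PDE answer is zero. If $m<c_\delta(r/h)(\Lambda/r)^{D-\delta}$, Lemma 2 supplies $\beta'$. We then choose $\beta=\beta'\pm\varepsilon\mathbf e_1\in[0,1]^k$. Hence $m_{\rm sep}\gtrsim_\delta h^{-1}r^{-(D-1)+\delta}$, which proves (b). ∎

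*Proof of Proposition 1.* Take $\sigma\asymp C'\eta^{1/(s+d)}$ with $1/\sigma$ an integer, $\Lambda=c'/n$, and $h=r=\sigma/\Lambda$. The large constant $C'$ and small constant $c'$ are fixed below. Then $\Lambda/r\asymp n^{-2}\eta^{-1/(s+d)}$. The claim is trivial if $\Lambda/r<2$. Otherwise, suppose that $m$ satisfies the hypothesis of Lemma 2.

Let $\psi_j(z)=\psi((z-z_j)/\sigma)$ be a smooth nonnegative partition of unity, indexed by the grid points $z_j\in\mathcal X$ of spacing $\sigma$, with $\psi$ supported in $(-1,1)^d$. Draw $\beta$ uniformly from $[0,1]^k$. Independently, draw $\xi_j$ i.i.d. uniform on $[-c\sigma^s,c\sigma^s]$, and put
$$f=\sum_j\xi_j\psi_j,\qquad u=u_\beta+S_\beta f.$$
For small $c$ this is always an instance.

Condition on the rule's random seed. Since the rule is separate, we can run all its PDE queries first. At each query, reveal every $\xi_j$ whose $\psi_j$ is nonzero there, and condition on these values. Now $Y$ is fixed, while $\beta$ and the unrevealed coefficients keep their independent uniform laws. Let $p(\beta)$ be the conditional probability of success.

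Take an unblocked velocity $\beta'$ from Lemma 2 such that $\beta=\beta'+3A\eta\mathbf e_1$ lies in $[0,1]^k$. With $v$ and $f_*$ from Lemma 3, we have $u_\beta+v=u_{\beta'}+S_{\beta'}f_*$. Put
$$f'=f+\sum_jf_*(z_j)\psi_j,\qquad u'=u_{\beta'}+S_{\beta'}f' .$$
No revealed coefficient changes, because $f_*=0$ on $Y^r\supset Y^\sigma$. Each of the other $O(\sigma^{-d})$ coefficients is shifted by a fixed amount $O(\eta)$. So the laws of $f$ and $f'$ differ by at most $C\eta\sigma^{-s-d}$ in total variation.

Next, $f_*$ is $C\eta/r$-Lipschitz and $f$ is $C\sigma^{s-1}$-Lipschitz. Hence
$$|u'-u|=\big|v+S_{\beta'}(f'-f-f_*)+(S_{\beta'}-S_\beta)f\big|\le C\eta(\Lambda+\sigma/r+\sigma^{s-1})\le C\eta\Lambda .$$
Noisy answers for $u$ and $u'$ at any common point can thus be coupled to agree with probability at least $1-C\Lambda$.

The laws of the estimate under $\beta$ and $\beta'$ therefore differ by at most $C\eta\sigma^{-s-d}+Cn\Lambda$ in total variation. Choose $C'$ and $c'$ to make this at most $1/10$. No estimate is correct for both velocities, so $p(\beta)+p(\beta')\le1.1$. Integrating over $\beta'$ gives
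$$2\int p\le0.9\cdot1.1+0.1\cdot2+O(\eta)<4/3 .$$
Averaging over the conditioning contradicts the success probability $2/3$. ∎

## F Proofs of the Lower Bounds for the Burgers Equation

It suffices to treat $q=1$. We run the rule on a constant solution $u\equiv\beta\in[0,1]^k$, and write $Y$ for its set of PDE points.

### F.1 From Advection to Burgers

Let $r\le L\le1$ be powers of two. In the coordinates $(t,x-\beta t)$, partition $[0,1)\times\mathbb T^k$ into half-open *tiles* of length $L$ and spatial side $r$. If $nLr^k\le1/4$, at most a quarter of the tiles contain an Exp point.

Give each tile local coordinates $(\tau,y)\in[0,1)^d$. Fix $\zeta_1\in C_c^\infty(0,0.6)$ equal to $1$ on $[0.1,0.5]$, and a nonzero $\zeta_2\in C_c^\infty((1/4,3/4)^k)$. Suppose we have chosen at least half of the tiles, none of which contains an Exp point. Let $w_0=\varepsilon\zeta_1(\tau)\zeta_2(y)$ on the chosen tiles and $w_0=0$ elsewhere on $\mathcal C$. Then $\|w_0\|_{C^s}\le C\varepsilon r^{-s}$, and $\mathcal N_\beta w_0$ has size $C\varepsilon/L$ at scales $(r,r)$.

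**Lemma 4.** *There is $c_0\in(0,1/4)$ with the following property. Let $h\ge r^s$, and let $w=w_0-v$ with $v$ smooth and supported in $\operatorname{supp}(\mathcal N_\beta w_0)+[0,L/4]e_\beta$. Suppose*
$$\|w\|_{C^s}\le c_0,\qquad\|w\|_\infty\le c_0r^s,\qquad\mathcal N_\beta w=0\ \text{ on }Y^h .$$
*Then the worst-case error of the rule is at least $c\varepsilon$.*

*Proof.* The function $w$ is supported in the chosen tiles, where $0<\tau<0.85$ and $y\in(1/4,3/4)^k$. It equals $w_0$ for $0.35<\tau<0.5$, so $\|w\|_{L^1}\ge c\varepsilon$.

Define $\Phi(t,x)=(t,\,x+\mathbf e_1S_\beta w(t,x))$. For small $c_0$, this is a diffeomorphism of $\mathcal X$ with Jacobian at least $1/2$, and its inverse has uniformly bounded derivatives up to order $s$. Hence
$$u=\beta+\mathbf e_1\,w\circ\Phi^{-1}$$
satisfies $\|u\|_{C^s}\le2$ and $\|u-\beta\|_{L^1}\ge c\varepsilon/2$.

The map $\Phi$ sends lines of velocity $\beta$ to curves of velocity $\beta+\mathbf e_1w=u\circ\Phi$. These are the characteristics of $u$. Differentiating along them gives the exact identity
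$$\mathcal N[u]\circ\Phi=\mathbf e_1\,\mathcal N_\beta w .$$

Finally, $\Phi$ preserves time and moves points by at most $c_0r^s<\min(h,r/4)$. So $\mathcal N[u]=0$ on $Y$, and $u=\beta$ at all Exp points and at $t=0$. The rule cannot distinguish $u$ from the constant $\beta$. ∎

### F.2 Joint Rules

Take $\beta=0$, and take $R$ and $\rho$ from (2) with $\gamma=1/(s-1)$. Choose powers of two with $c/2\le Rr\le c$ and $\rho/2<L/r\le\rho$, for a small constant $c$. Define $h$ by $Lh^{s-1}=r^s$, so that $r^s\le h\le r$. By (2),
$$nLr^k\le c^d,\qquad mhr^k\le2c^d .$$

Put $\Lambda=L/4$, and suppose a tile meets $\mathsf B_0^\Lambda(Y^{2h,2r})$. Each point of $Y$ covers time at most $4h$ of a segment. So more than $L/(32h)$ points of $Y$ lie within time distance $3L$ and spatial distance $2r$ of that tile. Each point is this close to $O(1)$ tiles. The fraction of such tiles is therefore at most $Cmhr^k\le1/4$.

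Choose the tiles that contain neither a blocked point nor an Exp point. Apply Lemma 1 to $\mathcal N_0w_0$ and the set $Y^{h,r}$, at scales $(h,r)$. Then $w=w_0-v$ satisfies $\mathcal N_0w=0$ on $Y^h$, and
$$\|w\|_\infty\le C\varepsilon,\qquad\|w\|_{C^s}\le C\varepsilon\big(r^{-s}+L^{-1}h^{1-s}\big)=2C\varepsilon r^{-s}.$$
Lemma 4 applies with $\varepsilon$ a small multiple of $r^s$. This gives $E_{\rm joint}\gtrsim R^{-s}=\Psi_{1/(s-1)}$. ∎

### F.3 Separate Rules

Now $Y$ does not depend on $\beta$. We first show that a random velocity blocks few points.

**Lemma 5.** *Let $B\ge2$, $Br\le1$ and $0<\delta<1$, and let $P\subset\mathcal C$ be bounded. Let $b$ be uniform in an axis-parallel cube of side $\alpha=B^{s-1}r/\Lambda$. Then*
$$\mathbb E\,\big|\mathsf B_b^\Lambda(P^{2r})+T_b(8\Lambda,2Br)\big|\le C_\delta B^{d-\kappa+\delta}\,|P^r| .$$

*Proof.* Mollify the indicator of $P^{3r}$ in $x$ at scale $r$. This gives $F\ge0$ with $F=1$ on $P^{2r}$. Let $H_b(z)$ be the mean of $F(z+\tau e_b)$ over $|\tau|\le9\Lambda$. At each point $(t,x)$ of the set being measured,
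$$\sup_{|y|\le2Br}H_b(t,x+y)\ge1/36 .$$

Let $\zeta$ be a smooth cutoff equal to $1$ on $[-2,2]^k$. Apply the embedding $H^{(k+\delta)/2}(\mathbb R^k)\subset L^\infty$ to $y\mapsto\zeta(y)H_b(t,x+Bry)$, square, and integrate in $(t,x)$. By Parseval's identity, the measure of the set is at most
$$C_\delta\sum_{\xi\in\mathbb Z^k}\int_{\mathbb R}(1+Br|\xi|)^{k+\delta}\,|\widehat H_b(\omega,\xi)|^2\,d\omega .$$

The squared multiplier of the line average is at most $C(1+\Lambda|\omega+b\cdot\xi|)^{-2}$. Integrating in a coordinate $b_i$ with $|\xi_i|=|\xi|$ bounds its expectation by $C(1+\alpha\Lambda|\xi|)^{-1}$. The squared multiplier of the mollifier is at most $C(1+r|\xi|)^{-d}$. With $\lambda=r|\xi|$, the expected measure is thus at most
$$C_\delta\,|P^{3r}|\,\sup_{\lambda\ge0}\frac{(1+B\lambda)^{k+\delta}}{(1+B^{s-1}\lambda)(1+\lambda)^d}.$$
The ratio is $O(1)$ for $\lambda\le1/B$ and $O(B^{d-s+\delta})$ otherwise. Finally, $|P^{3r}|\le C|P^r|$, since $P^{3r}$ is covered by boundedly many translates of $P^r$. ∎

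We now prove the separate lower bound of Theorem 2.

**Scales.** Fix $0<\delta<1$ and a large power of two $B=B(d,s,\delta)$. Take $R$ and $\rho$ from (2) with $\gamma=\kappa/(s-1)$. Let $J\ge1$ be least with $B^{(s-1)J}\ge\rho$, so that $B^{(s-1)J}\le B^{s-1}\rho$. Choose a power of two $r$ with $c_B/2\le Rr\rho^\delta\le c_B$, where $c_B$ is small. Set
$$h=rB^{-J},\qquad r_j=hB^j,\qquad\Lambda_j=hB^{s(j+1)},\qquad L=8\Lambda_{J-1}=8rB^{(s-1)J}.$$
By (2), for small $c_B$ we have
$$L\le1,\qquad nLr^k\le\tfrac14,\qquad4^dmr^dB^{-(\kappa-2\delta)J}\le\tfrac14 .\tag{4}$$
Also $h\ge h^{s-1}=8r^s/L\ge r^s$.

**Choice of velocity.** For $j\ge-1$, let $Q_j$ be the dyadic cube of side $\alpha_j=r_j/\Lambda_j$ that contains $\beta$. Draw $\beta$ uniformly from $Q_{-1}=[0,1/B)^k$. For $0\le j<J$, define
$$Y_0=Y^h,\qquad Y_{j+1}=\bigcup_{b\in Q_j}\mathsf B_b^{\Lambda_j}(Y_j^{r_j}),\qquad Z_{j+1}=Y_{j+1}+T_\beta(8\Lambda_j,2r_{j+1}).$$
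Since $\alpha_j\Lambda_j=r_j$ and $r_{j+1}\le\Lambda_j$,
$$\mathsf B_\beta^{\Lambda_j}(Y_j^{r_j})\subset Y_{j+1}\subset\mathsf B_\beta^{\Lambda_j}(Y_j^{2r_j}),\qquad Y_{j+1}^{r_{j+1}}\subset Z_{j+1}.\tag{5}$$

The set $Y_j$ depends on $\beta$ only through $Q_{j-1}$. Given $Q_{j-1}$, the velocity is uniform in a cube of side $\alpha_{j-1}=B^{s-1}r_j/\Lambda_j$. If $B^\delta\ge C_\delta$, Lemma 5 and (5) give
$$\mathbb E\big[\,|Z_{j+1}|\ \big|\ Q_{j-1}\big]\le B^{d-\kappa+2\delta}\,|Y_j^{r_j}| .$$
Iterating from $|Y_0^{r_0}|\le m(4h)^d$ and using (4), we obtain $\mathbb E|Z_J|\le1/4$. Fix a velocity $\beta$ with $|Z_J|\le1/4$.

Every tile meeting $Y_J$ lies in $Z_J$, so at most a quarter of the tiles do. Run the rule on $u\equiv\beta$, and choose the tiles that meet neither $Y_J$ nor an Exp point. These are at least half of all tiles.

**Sweeping from coarse to fine.** The function $\phi_J=\mathcal N_\beta w_0$ vanishes on $Y_J$. For $j=J-1,\dots,0$, apply Lemma 1 to $\phi_{j+1}$ with the set $Y_j$, scales $(r_j,r_j)$ and length $\Lambda_j$. Its hypothesis holds by (5), and a size bound at scale $r_{j+1}$ remains valid at scale $r_j$. We get
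$$\phi_{j+1}=\phi_j+\mathcal N_\beta v_j,\qquad\phi_j=0\ \text{ on }Y_j,$$
and each step multiplies the size by a constant independent of $B$.

Put $w=w_0-\sum_jv_j$. Then $\mathcal N_\beta w=\phi_0$ vanishes on $Y^h$. The total sweep length is $\sum_j\Lambda_j\le2\Lambda_{J-1}=L/4$. For every $j$ we have $r_j^{1-s}\le\Lambda_jr_j^{-s}=LB^sr^{-s}/8$. Hence, for some $C_2$ independent of $B$,
$$\|w\|_\infty\le C_2^J\varepsilon,\qquad\|w\|_{C^s}\le C_2^JB^s\varepsilon r^{-s}.$$

Lemma 4 applies with $\varepsilon=c_0C_2^{-J}B^{-s}r^s$. If $B^\delta\ge C_2$, then $C_2^J\le(B^{s-1}\rho)^\delta$. Since $\rho\le m$, we conclude that
$$E_{\rm sep}(n,m)\ge c_\delta\,\rho^{-(s+1)\delta}R^{-s}\ge c_\delta\,m^{-(s+1)\delta}\,\Psi_{\kappa/(s-1)}(n,m).$$
As $\delta$ is arbitrary, this completes the proof of Theorem 2. ∎
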